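\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\numberwithin{equation}{section}

\title{Smoothing Methods as Random Perturbations of\\ Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\theta$-smoothing of Haddou and Maheux replaces the solution $x^*(q)$ of a linear
complementarity problem by a smooth function $x^{(r)}(q)$. We ask whether $x^{(r)}(q)$ is the mean
of the exact solutions $x^*(q-r\zeta)$, for a random vector $\zeta$ independent of $q$. We determine
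the smoothing functions for which this holds for some non-diagonal $P$-matrix: they have a convex
smoothing curve and a tail of exactly exponential order. For $\theta(t)=1-e^{-t}$, it holds in a
neighbourhood of the identity matrix whose radius does not depend on the dimension. It also holds,
with an explicit $\zeta$, for a class of $M$-matrices that comes arbitrarily close to singular ones.
A family of $2\times2$ matrices in this class characterizes the exponential smoothing.
\end{abstract}

\section{Introduction}

Let $M$ be a real $n\times n$ matrix and let $q\in\R^n$. The linear complementarity problem (LCP)
asks for a vector $x$ with
\begin{equation}\label{lcp}
x\geq0,\qquad y=Mx+q\geq0,\qquad x^\top y=0 .
\end{equation}
It describes unilateral contact, obstacle problems and the optimality conditions of quadratic
programs \cite{CPS}. Its solution $x^*(q)$ is only piecewise linear in $q$, and there are two usual
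ways to make it smooth.

The first one changes the equations. Haddou and Maheux \cite{HM} take an increasing function
$\theta:\R\to(-\infty,1)$ with $\theta(0)=0$ and $\theta(+\infty)=1$, and define $x^{(r)}(q)$, for
$r>0$, by
\begin{equation}\label{smooth}
\theta(x_i/r)+\theta(y_i/r)=1\quad(1\leq i\leq n),\qquad y=Mx+q .
\end{equation}
Their main examples are, for $t\geq0$, $\theta^{(1)}(t)=t/(1+t)$ and $\theta^{(2)}(t)=1-e^{-t}$.
The second way changes the data: one averages the exact solutions of randomly perturbed problems.

We want to know for which $\theta$ the first procedure is a case of the second. We call an integrable
random vector $\zeta$ a \emph{noise} for $M$ (and $\theta$) if
\begin{equation}\label{noise}
x^{(r)}(q)=\E\,x^*(q-r\zeta)\qquad\text{for all }q\in\R^n,\ r>0 .
\end{equation}
Both sides are homogeneous in $(q,r)$, so it is enough to take $r=1$. When a noise exists, one exact
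solution of a perturbed problem is an unbiased estimate of the smoothed solution.

For $n=1$ and $M=1$, (\ref{noise}) is the construction of Chen and Mangasarian \cite{CM}, who smooth
the function $t^+$ by convolution. Pang, Suh, Yang and Tedrake \cite{PSYT} ask how the two procedures
compare in contact mechanics. They prove their equivalence for simple systems and observe a similar
behaviour on larger ones. For the logarithmic barrier, Pfrommer et al.\ \cite[Lemma 4.6]{Pf} write the
Jacobian of the smoothed solution at a given $q$ as a convex combination of the exact Jacobians.
The difficulty in (\ref{noise}) is that one distribution must produce these weights for all $q$.
The analogous question for linear optimization on a simplex belongs to discrete choice theory. There
the entropy comes from Gumbel noise, while the logarithmic barrier comes from no noise once there are
four alternatives; see Hofbauer and Sandholm \cite{HS}.

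Our answer is as follows.
\begin{itemize}
\item Some non-diagonal matrix has a noise if and only if $\theta$ satisfies a condition
$(H_{\exp})$, which excludes both heavier and lighter tails than the exponential one
(Theorem \ref{tail}).
\item For $\theta^{(2)}$ and any $n$, a noise exists as soon as the rows and columns of $M-I$ have
$\ell^1$-norm at most $1/25$ (Theorem \ref{dimfree}). For a class of $M$-matrices we construct it
explicitly (Theorem \ref{explicit}).
\item For $\theta^{(2)}$, the matrix $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$ has a
noise exactly when $-1<t\leq(\sqrt5-1)/2$. Up to scaling, no other smoothing curve allows $t$ to
approach $-1$ (Theorems \ref{golden} and \ref{rigid}).
\end{itemize}

Throughout, we assume that
$$M\text{ is a $P$-matrix, that is, all its principal minors are positive,}\leqno{(H0)}$$
$$\theta\in C^\infty([0,\infty)),\ \ \theta'>0\text{ and all derivatives of $\theta$ are integrable
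on }[0,\infty).\leqno{(H1)}$$
We recall what $(H0)$ gives \cite{STW,CPS}. For $S\subset\{1,\dots,n\}$, put $g_i^S=-Me_i$ if $i\in S$
and $g_i^S=e_i$ otherwise. Let $K_S$ be the cone generated by $g_1^S,\dots,g_n^S$. These $2^n$ cones
cover $\R^n$ and have disjoint interiors. Problem (\ref{lcp}) has a unique solution, and $x^*$ is
Lipschitz. On $K_S$ we have $x^*(q)=-J_Sq$, where $J_S$ is $(M_{SS})^{-1}$ completed by zeros.
Empty determinants equal $1$, and $C$ denotes various positive constants.

Section 2 reduces the question to the sign of a kernel. Section 3 characterizes the admissible
functions $\theta$. Section 4 treats $\theta^{(2)}$ in any dimension, and the last section contains
exact computations in dimension two.

\section{The smoothing functions and their kernel}

Take $r=1$. Since $\theta<1$, equation (\ref{smooth}) forces $x_i,y_i>0$. It says that $(x_i,y_i)$
lies on the \emph{smoothing curve} $y=\varphi(x)$, where $\varphi=\theta^{-1}\circ(1-\theta)$ is a
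decreasing involution of $(0,\infty)$. We parametrize this curve by $u=x-y\in\R$. Thus $x=X(u)$ and
$y=X(-u)$ for a smooth increasing function $X$ with $X(-\infty)=0$. We set
$$p=X',\qquad \bar p=1-p,\qquad \rho=p' .$$
With the derivatives of $\varphi$ taken at $x=X(u)$, we have
\begin{equation}\label{pphi}
p=\frac1{1-\varphi'},\qquad p\bar p=-p^2\varphi',\qquad \rho=p^3\varphi'',\qquad
\rho'=p^4\varphi'''+3p^5(\varphi'')^2 .
\end{equation}

\begin{lem}\label{basic}
We have $0<p<1$, $p(-u)=\bar p(u)$ and $p(+\infty)=1$. The functions $p\bar p$ and $D^j\rho$,
$j\geq0$, are bounded and integrable on $\R$.
\end{lem}

\begin{proof}
The symmetry follows from $X(u)-X(-u)=u$, so we may take $u\geq0$. Then $1-\theta(x)\leq1/2$, and
$\theta^{-1}$ is smooth on $[0,1/2]$. By $(H1)$, the derivatives of $\theta$ are integrable and tend
to $0$. Hence the same holds for those of $\varphi$ on $[X(0),\infty)$. By (\ref{pphi}) and
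induction, $p\bar p$ and $D^j\rho$ are polynomials in $p$ and the derivatives of $\varphi$, with one
of the latter in every monomial. Finally, $du/dx$ is bounded for $u\geq0$.
\end{proof}

For $u\in\R^n$ we write $p_i=p(u_i)$, $\rho_i=\rho(u_i)$, $\Pi=\diag(p_i)$, and we apply $X$
coordinatewise. The system (\ref{smooth}) becomes $q=X(-u)-MX(u)$. The Jacobian of the right-hand side
is $-A$, where $A=I-\Pi+M\Pi$ has columns $\bar p_ie_i+p_iMe_i$. Therefore
$$
\Delta:=\det A=\sum_S\det M_{SS}\prod_{i\in S}p_i\prod_{i\notin S}\bar p_i ,
$$
which lies between two positive constants on $[0,1]^n$. So $A^{-1}$ is bounded, and $u\mapsto q$ is a
diffeomorphism of $\R^n$ by Hadamard's theorem. In particular $x^{(1)}(q)=X(u(q))$ is well defined.
We regard functions of $u$ as functions of $q$, and conversely.

Since $X(u)-u^+$ is bounded and $x^*$ is Lipschitz, $u(q)$ stays at a bounded distance from
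$x^*(q)-y^*(q)$, where $y^*=Mx^*+q$.

\begin{lem}\label{sub}
If $\zeta$ is a noise for $M$, then $\zeta_T$ is a noise for the principal submatrix $M_{TT}$.
\end{lem}

\begin{proof}
Fix $q_T$, put $q_k=s$ for $k\notin T$, and let $s\to+\infty$. For large $s$, $x^*(q)$ is the
solution of the subproblem completed by zeros, and $y_k^*\to+\infty$ for $k\notin T$. Hence
$u_k\to-\infty$ and $x_k^{(1)}\to0$. It follows that $x_T^{(1)}$ tends to the smoothed solution of
the subproblem. We pass to the limit in (\ref{noise}), using
$|x^*(q-\zeta)|\leq|x^*(q)|+C|\zeta|$.
\end{proof}

We now define the weights $w_S$ and the kernel $\kappa$ by
$$
w_S=\frac1\Delta\prod_{i\in S}p_i\prod_{i\notin S}\bar p_i,\qquad
\kappa=\partial_{q_1}\cdots\partial_{q_n}w_\emptyset .
$$
Let $\omega=p\bar p+\sum_{j=0}^{n-1}|D^j\rho|$, and let $\partial_g$ be the derivative in $q$ along
$g$.

\begin{prop}\label{kernel}
(i) We have $|\kappa|\leq C\prod_i\omega(u_i)$, so $\kappa$ is integrable. For $M$ close to $I$,
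$$\Big|\kappa-\prod_i\rho_i\Big|\leq C\,\|M-I\|\prod_i\omega(u_i),$$
with $C$ independent of $M$.\\
(ii) For all $S$ and $q$, $\ \int_{q-K_S}\kappa=\det M_{SS}\;w_S(q)$. In particular $\int\kappa=1$.\\
(iii) $\nabla x^{(1)}=\kappa*\nabla x^*$.
\end{prop}

\begin{proof}
Let $i\notin S$ and $f\in C_c^\infty(\R^n)$. We have
$\partial_{u_i}[f(q(u))]=-\bar p_i\,\partial_{e_i}f-p_i\,\partial_{Me_i}f$. Multiply by the factors
of index $j\neq i$ in $\Delta w_S$ and integrate against $du=dq/\Delta$. The left-hand side gives
$0$, and we obtain $\partial_{e_i}w_S=\partial_{-Me_i}w_{S\cup\{i\}}$. By induction on $|S|$,
\begin{equation}\label{allS}
\kappa=\partial_{g_1^S}\cdots\partial_{g_n^S}w_S\qquad\text{for every }S .
\end{equation}

(i) Since $\partial_g=-(A^{-1}g)\cdot\nabla_u$, the right-hand side of (\ref{allS}) is a finite sum
of terms $a(p,M)\prod_i\tau_i$, with $a$ smooth in $p\in[0,1]^n$ and in $M$. Each $\tau_i$ is either
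the factor of index $i$ in $\Delta w_S$, or a nonempty product of terms $D^j\rho(u_i)$ with $j<n$.
At a given $u$, choose $S=\{i:p_i\leq1/2\}$. Then $|\tau_i|\leq C\omega(u_i)$ for all $i$, which is
the first bound. The second follows from $|a(p,M)-a(p,I)|\leq C\|M-I\|$, because
$\kappa=\prod_i\rho_i$ when $M=I$.

(ii) Along the half-line $q-sg_i^S$, Cramer's rule gives $du_i/ds=\Delta|_{p_i=0}/\Delta$ if
$i\notin S$, and $du_i/ds=-\Delta|_{p_i=1}/\Delta$ if $i\in S$. In both cases $w_S\to0$ as
$s\to+\infty$. Integrate (\ref{allS}) at the points $q-\sum_is_ig_i^S$, for $s$ in a box with one
vertex at $0$. Then let the sides of the box tend to infinity one after the other. Only the term
$w_S(q)$ remains, and $|\det(g_1^S,\dots,g_n^S)|=\det M_{SS}$.

(iii) We have $-\nabla x^{(1)}=\Pi A^{-1}$. Row $i$ of $\operatorname{adj}A$ does not depend on
$p_i$, so $\Pi\operatorname{adj}A$ is affine in each $p_i$. It equals $\det M_{SS}\,J_S$ when $p$ is
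the indicator vector of $S$. Hence $\Pi A^{-1}=\sum_S\det M_{SS}\,w_SJ_S$. This is (iii), by (ii) and
$-\nabla x^*=\sum_SJ_S1_{K_S}$.
\end{proof}

We say that $M$ is \emph{rooted} if, in the graph with an arc $i\to j$ whenever $M_{ij}\neq0$, all
indices can be reached from one of them. Irreducible matrices and non-diagonal $2\times2$ matrices
are rooted.

\begin{prop}\label{crit}
(i) If $\kappa\geq0$ and $\int|q|\kappa\,dq<\infty$, then $\kappa$ is the density of a noise.\\
(ii) If $M$ is rooted, every noise has density $\kappa$. In particular, a noise exists only if
$\kappa\geq0$.
\end{prop}

\begin{proof}
(i) By Proposition \ref{kernel}, $x^{(1)}-\kappa*x^*$ is constant. As in Lemma \ref{sub}, both terms
tend to $0$ at $q=(s,\dots,s)$ when $s\to+\infty$.

(ii) Let $1$ be a root, and let $\mu$ be the law of the noise minus $\kappa\,dq$. Then
$\mu*\sum_S(J_S)_{11}1_{K_S}=0$. We apply $\prod_i\partial_{e_i}\partial_{-Me_i}$ and use
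$\prod_i\partial_{g_i^S}1_{K_S}=\det M_{SS}\,\delta_0$. This gives $Q(\partial)\mu=0$ with
$$
Q(\xi)=\xi_1\det H_{UU},\qquad H=M\diag(\xi)-\diag(M^\top\xi),\qquad U=\{2,\dots,n\}.
$$
We check by induction on $|T|$ that $\det H_{TT}$ is a nonzero polynomial for every $T\subset U$.
If $T\neq\emptyset$, there is $i\notin T$ for which $N=\{j\in T:M_{ij}\neq0\}$ is nonempty. The
variable $\xi_i$ occurs in $H_{TT}$ only in the diagonal entries indexed by $N$. The coefficient of
$\xi_i^{|N|}$ is thus $\prod_{j\in N}(-M_{ij})\det H_{T\setminus N,T\setminus N}$, which is nonzero.
So $Q\neq0$, and the continuous function $\hat\mu$ vanishes on a dense set. Hence $\mu=0$.
\end{proof}

\section{Existence of a noise}

We say that $\theta$ satisfies $(H_{\exp})$ if $\varphi''>0$ on $(0,\infty)$ and, for all large $t$,
$$
C^{-1}\theta'(t)\leq-\theta''(t)\leq C\theta'(t),\qquad|\theta'''(t)|\leq C\theta'(t).
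$$
The condition $\varphi''>0$ is automatic when $\theta''<0$ on $(0,\infty)$.

\begin{lem}\label{equiv}
Condition $(H_{\exp})$ holds if and only if
\begin{equation}\label{logistic}
C^{-1}p\bar p\leq\rho\leq Cp\bar p\quad\text{and}\quad|\rho'|\leq Cp\bar p\qquad\text{on }\R .
\end{equation}
In that case $p\bar p$ decays exponentially at $\pm\infty$.
\end{lem}

\begin{proof}
On compact sets, (\ref{logistic}) means $\rho>0$, that is, $\varphi''>0$. By symmetry it remains to
consider $u\to+\infty$. There $p\to1$ and $\gamma:=(\theta^{-1})'(1-\theta)\to1/\theta'(0)$. Moreover
$$\varphi'=-\gamma\theta',\qquad\varphi''=-\gamma\theta''+o(\theta'),\qquad
\varphi'''=-\gamma\theta'''+o(\theta').$$
The equivalence follows from (\ref{pphi}). For the decay, note that
$(\log(p/\bar p))'=\rho/(p\bar p)$.
\end{proof}

\begin{Th}\label{tail}
The following statements are equivalent:
\begin{enumerate}
\item some non-diagonal $P$-matrix, of some order, has a noise;
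\item every $2\times2$ matrix close enough to $I$ has a noise;
\item $\theta$ satisfies $(H_{\exp})$.
\end{enumerate}
\end{Th}

\begin{proof}
Assume (3) and take $n=2$. Then $\omega\leq C\rho$, so Proposition \ref{kernel}(i) gives $\kappa>0$
for $M$ close to $I$. Also $\kappa$ decays exponentially, since $|q|\leq C(1+|u|)$.
Proposition \ref{crit}(i) yields (2). Clearly (2) implies (1).

Assume (1). By Lemma \ref{sub} we may suppose that
$M=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $c\neq0$. Then $\kappa\geq0$ by
Proposition \ref{crit}(ii). Put $\delta=ad-bc$ and
$$
\alpha_1=\bar p_1+ap_1,\quad\alpha_2=\bar p_2+dp_2,\quad
\beta_1=d\bar p_1+\delta p_1,\quad\beta_2=a\bar p_2+\delta p_2 .
$$
These functions lie between positive constants, and
$\Delta=\bar p_1\alpha_2+p_1\beta_2=\bar p_2\alpha_1+p_2\beta_1$. We have
\begin{equation}\label{fields}
\partial_{q_1}=-\frac{\alpha_2\partial_{u_1}-cp_1\partial_{u_2}}\Delta,\qquad
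\partial_{q_2}=-\frac{\alpha_1\partial_{u_2}-bp_2\partial_{u_1}}\Delta,
\end{equation}
from which
\begin{align}
\Delta^3\,\partial_{q_1}w_\emptyset&=\alpha_2\beta_2\bar p_2\rho_1-c\beta_1p_1\bar p_1\rho_2,
\label{first}\\
\Delta^3\,\partial_{q_1}w_{\{2\}}&=\alpha_2\beta_2p_2\rho_1+c\alpha_1p_1\bar p_1\rho_2 .
\label{second}
\end{align}
Both quantities are nonnegative by Proposition \ref{kernel}(ii), because $e_1$ is a generator of
$K_\emptyset$ and of $K_{\{2\}}$.

Let $h=\rho/(p\bar p)$. This function is even, and it is positive somewhere. Take any $u_2$ with
$h(u_2)>0$. If $c>0$, (\ref{first}) gives $h(u_1)\geq C^{-1}p_2h(u_2)$ for all $u_1$. If $c<0$,
(\ref{second}) gives $h(u_1)\geq C^{-1}\bar p_2h(u_2)$. Changing the sign of $u_2$ if necessary, we
get $h(u_1)\geq(2C)^{-1}h(u_2)$ in both cases. So $h$ lies between two positive constants.

Next we differentiate $\partial_{q_1}w_\emptyset$ in $q_2$. The terms without $\rho'$ are bounded
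multiples of $\rho_1\rho_2$, $p_1\bar p_1\rho_2^2$ and $p_2\bar p_2\rho_1^2$. Thus
$$
\Delta^4\kappa=c\,\alpha_1\beta_1p_1\bar p_1\rho_2'+b\,\alpha_2\beta_2p_2\bar p_2\rho_1'
+O(p_1\bar p_1p_2\bar p_2).
$$
Take $u_1=0$, where $\rho_1'=0$. Then $\kappa\geq0$ gives $c\rho'\geq-Cp\bar p$ on $\R$. As $\rho'$ is
odd and $p\bar p$ is even, $|\rho'|\leq Cp\bar p$. This proves (\ref{logistic}).
\end{proof}

\noindent{\bf Two examples}:
\begin{enumerate}
\item In the family of \cite{HM}, $1-\theta(t)$ is $(1+c_1t)^{-1/(\lambda-1)}$ for $\lambda>1$ and
$e^{-Dt}$ for $\lambda=1$. Only $\lambda=1$ satisfies $(H_{\exp})$.
\item The function $\tanh$ satisfies $(H_{\exp})$. The error function does not: its tail is too light.
\end{enumerate}

Each further dimension requires one more derivative.

\begin{Th}\label{ordern}
Let $n\geq2$. Every $n\times n$ matrix close enough to $I$ has a noise if and only if $(H_{\exp})$
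holds and $|D^j\rho|\leq C\rho$ on $\R$ for $1\leq j\leq n-1$.
\end{Th}

\begin{proof}
The conditions give $\omega\leq C\rho$, and we conclude as before. Conversely, $(H_{\exp})$ holds by
Theorem \ref{tail}. Take the rooted matrix $M=I+\varepsilon\sum_{j<n}\sigma_je_ne_j^\top$, with
$\varepsilon>0$ small and $\sigma_j=\pm1$. Then $w_\emptyset=p(v)\prod_{j<n}p(q_j)$, where
$v=q_n+\varepsilon\sum_{j<n}\sigma_jX(-q_j)$. At $q_1=\dots=q_{n-1}=0$ we find
$$0\leq\kappa=\Big[\prod_{j<n}\Big(\rho(0)-\frac{\varepsilon\sigma_j}4D\Big)\Big]\rho(v).$$
For fixed $v$, the mean of $\sigma_1\cdots\sigma_k\kappa$ over all signs is bounded in absolute value
by the mean of $\kappa$. This reads $(\varepsilon/4)^k|D^k\rho|\leq\rho(0)^k\rho$.
\end{proof}

We turn to the conditions on $M$. Let $\Omega=\{(x,y):x>0,\ 0<y<\varphi(x)\}$. Under $(H_{\exp})$,
its area $|\Omega|$ is finite.

\begin{prop}\label{fourier}
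Assume $(H_{\exp})$. For $\xi\in(i\R)^n$ and $\eta=-M^\top\xi$,
$$
\int e^{-\xi\cdot q}\kappa(q)\,dq=\prod_jk(\xi_j,\eta_j),\qquad
k(s,t)=1-st\iint_\Omega e^{-sy-tx}\,dx\,dy .
$$
If $M$ is rooted and has a noise, this noise is centered and has covariance $|\Omega|(M+M^\top)$.
In particular, $M+M^\top$ is positive definite.
\end{prop}

\begin{proof}
Let $f\in C_c^\infty(\R^n)$ and $g(x,y)=f(y-Mx)$. When all pairs $(x_j,y_j)$ lie in
$\overline\Omega$, the numbers $\min(x_j,y_j)$ are bounded. Then $|x|+|y|\leq C(1+|y-Mx|)$, so $g$
has compact support on this set. Since $w_\emptyset\,dq=\prod_j\bar p_j\,du_j$ and
$dy_j=-\bar p_j\,du_j$,
$$\int f\kappa\,dq=(-1)^n\int_{(0,\infty)^n}(\partial_{y_1}\cdots\partial_{y_n}g)(\varphi(y),y)\,dy .$$
In each pair of variables we use the identity
$$-\int_0^\infty\partial_yg(\varphi(y),y)\,dy=g(0,0)-\iint_\Omega\partial_x\partial_yg .$$
As $|\Omega|<\infty$, the resulting formula extends to $f=e^{-\xi\cdot q}$ by a cut-off and dominated
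convergence. This gives the product. Near $\xi=0$ it equals $1+|\Omega|\,\xi^\top M\xi+o(|\xi|^2)$,
which gives the first two moments of $\kappa$. The covariance of a density is positive definite.
\end{proof}

\section{The exponential smoothing function}

In this section $\theta=\theta^{(2)}$. Then $X(u)=\log(1+e^u)$, $\bar p=e^{-X}$ and $\rho=p\bar p$.
The kernel decays exponentially, so it is the density of a noise whenever it is nonnegative.

The neighbourhood given by Theorem \ref{ordern} could shrink as $n$ grows. We show that it does not.
The induction in the proof is the one used for polymer partition functions by Dobrushin \cite{Do}.

\begin{Th}\label{dimfree}
Let $M=I-B$, where $\sum_j|B_{ij}|\leq1/25$ and $\sum_j|B_{ji}|\leq1/25$ for every $i$. Then
$\kappa>0$, and $M$ has a noise.
\end{Th}

\begin{proof}
The matrix $M$ is strictly diagonally dominant, so $(H0)$ holds. We write $x=X(u)$. Then $u=Bx-q$
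and $w_\emptyset=e^\Phi$, with $\Phi=-\sum_jx_j-\log\det(I-\Pi B)$. Let $G=(I-\Pi B)^{-1}$. From
$\partial_{q_i}x_j=-G_{ji}p_i$ and $\partial_{q_i}p_j=\bar p_j\,\partial_{q_i}x_j$ we get
\begin{equation}\label{dPhi}
\partial_{q_i}\Phi=p_i\sum_jG_{ji}\big(1-\bar p_j(BG)_{jj}\big).
\end{equation}
Fix $q$ and put $\partial_T=\prod_{j\in T}\partial_{q_j}$. We claim that, for every $i$,
\begin{equation}\label{claim}
\sum_{T\not\ni i}\big|\partial_T\partial_{q_i}\Phi(q)-p_i1_{T=\emptyset}\big|
\prod_{j\in T}\frac2{p_j}\leq\frac{p_i}2 .
\end{equation}

{\it Step 1: the claim implies the theorem.} Let $Z_V=\partial_Vw_\emptyset/w_\emptyset$ at $q$, so
that $Z_\emptyset=1$. For $i\in V$, Leibniz's rule gives
$$Z_V=\sum_{T\subset V\setminus\{i\}}(\partial_T\partial_{q_i}\Phi)\,Z_{V\setminus(T\cup\{i\})}.$$
We prove by induction on $|V|$ that $Z_V\geq\frac12p_iZ_{V\setminus\{i\}}>0$ for all $i\in V$. The
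induction hypothesis gives
$0<Z_{V\setminus(T\cup\{i\})}\leq Z_{V\setminus\{i\}}\prod_{j\in T}(2/p_j)$, and (\ref{claim}) then
gives the inequality for $V$. With $V=\{1,\dots,n\}$ we obtain $\kappa(q)>0$.

{\it Step 2: an algebra of Taylor coefficients.} Fix $i$. Consider the real algebra generated by
commuting symbols $\epsilon_j$, $j\neq i$, with $\epsilon_j^2=0$, and put $\epsilon_i=0$. For a
smooth function $f$ of $q$, let
$$\hat f=f(q+\epsilon)=\sum_{T\not\ni i}\partial_Tf(q)\prod_{j\in T}\epsilon_j .$$
This truncated Taylor expansion respects products and composition. Letters without a hat denote
values at $q$. For $0\leq\lambda\leq2$, we use the submultiplicative seminorm
$$\Big\|\sum_Ta_T\prod_{j\in T}\epsilon_j\Big\|=\sum_T|a_T|\prod_{j\in T}\frac\lambda{p_j}.$$
Put $v=B(\hat x-x)$, so that $\hat u_j=u_j+v_j-\epsilon_j$. Put also $z_j=e^{v_j}-1$ and
$\tilde p_j=p(u_j+v_j)$. Then
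$$1-\tilde p_j=\frac{\bar p_j}{1+p_jz_j},\qquad\frac{\tilde p_j}{p_j}-1=z_j(1-\tilde p_j),$$
and, because $\epsilon_j^2=0$,
$$\hat x_j-x_j=\log(1+p_jz_j)-\epsilon_j\tilde p_j,\qquad
\hat p_j=\tilde p_j-\epsilon_j\tilde p_j(1-\tilde p_j).$$
Suppose that $\max_j\|v_j\|\leq\log1.1$. We obtain successively
\begin{equation}\label{bounds}
\|z_j\|\leq0.1,\quad\|1-\tilde p_j\|\leq1,\quad\|\tilde p_j/p_j-1\|\leq0.1,\quad
\|\epsilon_j\tilde p_j\|\leq2.2 .
\end{equation}
The bound on the rows of $B$ then gives
$$\max_j\|v_j\|\leq\frac{\log(1/0.9)+2.2}{25}<0.093<\log1.1 .$$
Now $\max_j\|v_j\|$ is continuous in $\lambda$ and vanishes at $\lambda=0$. So it never reaches
$\log1.1$, and (\ref{bounds}) holds for $\lambda=2$.

{\it Step 3: proof of the claim.} Take $\lambda=2$. By (\ref{bounds}), $\|\hat p_j\|$ and
$\|1-\hat p_j\|$ are at most $3.3$. In each column of $\hat\Pi B$, the norms of the entries therefore
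add up to at most $0.132$. With $\mu=0.132/0.868$, the Neumann series of $\hat G$ gives
$$\sum_j\|(\hat G-I)_{ji}\|\leq\mu,\qquad\|(1-\hat p_j)(B\hat G)_{jj}\|\leq\mu .$$
Moreover $\hat p_i=\tilde p_i$, since $\epsilon_i=0$. By (\ref{dPhi}),
$$\big\|\widehat{\partial_{q_i}\Phi}/p_i-1\big\|\leq1.1\,(1+\mu)^2-1<0.47 .$$
This implies (\ref{claim}).
\end{proof}

For $M$-matrices we can leave this neighbourhood and write the noise down. For $s,t>0$, Dirichlet's
integral gives
\begin{equation}\label{gamma}
k(s,t)=st\iint_{e^{-x}+e^{-y}\leq1}e^{-sy-tx}\,dx\,dy=\frac{\Gamma(1+s)\Gamma(1+t)}{\Gamma(1+s+t)} .
\end{equation}
The two ends of (\ref{gamma}) also agree for imaginary $s,t$, by analytic continuation and
continuity. Similar products occur in Mellin's formulas for the roots of algebraic systems, where
the positivity of principal minors governs convergence \cite{Ku}. The comparison of L\'evy measures
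used below is a known technique for ratios of Gamma functions \cite{KP}.

\begin{Th}\label{explicit}
Let $M=I-B$, where $B\geq0$ has spectral radius less than $1$. Assume that
$B_{ji}=\beta_{ji}\gamma_{ji}$, with nonnegative factors such that $\sum_i\beta_{ji}\leq1$ for all
$j$ and $\sum_j\gamma_{ji}\leq1$ for all $i$. Then a noise is given by
$$\zeta_j=\sum_iM_{ji}\log W_i-\sum_iB_{ji}\log Y_{ji}+Z_j ,$$
where the variables $W_i$, the vectors $(Y_{ji})_j$ and the variables $Z_j$ are independent, and:
\begin{itemize}
\item $W_i$ is exponential with mean $1$;
\item $(Y_{ji})_j$, completed by one coordinate, is Dirichlet with parameters $(\gamma_{ji})_j$ and
$1-\sum_j\gamma_{ji}$;
\item $Z_j$ is infinitely divisible, with
$\E e^{-sZ_j}=\Gamma(1+s)\prod_i\Gamma(\gamma_{ji})/\Gamma(\gamma_{ji}+B_{ji}s)$ for $s\in i\R$.
\end{itemize}
Pairs with $B_{ji}=0$ are omitted from the terms involving $Y$ and $\gamma$.
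\end{Th}

\begin{proof}
We first check that $Z_j$ exists. For $\gamma,b>0$, Malmst\'en's formula reads
$$
\log\frac{\Gamma(\gamma+bs)}{\Gamma(\gamma)}=bs\,\frac{\Gamma'(\gamma)}{\Gamma(\gamma)}
+\int_0^\infty(e^{-st}-1+st)\,\frac{e^{-\gamma t/b}}{1-e^{-t/b}}\,\frac{dt}t .
$$
If $b=\beta\gamma$ with $0<\beta,\gamma\leq1$, then
$$\frac{e^{-\gamma t/b}}{1-e^{-t/b}}\leq\frac1{e^{t/\beta}-1}\leq\frac\beta{e^t-1}.$$
The numerator $\Gamma(1+s)$ corresponds to $1/(e^t-1)$, and $\sum_i\beta_{ji}\leq1$. So the logarithm
of the proposed transform has the L\'evy--Khintchine form, with a nonnegative L\'evy measure.

Let $\xi\in(i\R)^n$ and $\eta=-M^\top\xi$, so that $\xi_i+\eta_i=\sum_jB_{ji}\xi_j$. The first term
of $\zeta$ contributes $\prod_i\Gamma(1+\eta_i)$ to $\E e^{-\xi\cdot\zeta}$. The second contributes
$$\prod_i\frac1{\Gamma(1+\xi_i+\eta_i)}\prod_j\frac{\Gamma(\gamma_{ji}+B_{ji}\xi_j)}{\Gamma(\gamma_{ji})}.$$
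After multiplication by the transforms of the $Z_j$, only $\prod_ik(\xi_i,\eta_i)$ remains, by
(\ref{gamma}). Proposition \ref{fourier} shows that $\zeta$ has density $\kappa$.
\end{proof}

\noindent{\bf Two examples}:
\begin{enumerate}
\item Let $B=tP$, with $P$ a permutation matrix and $0<t<1$. We take $\gamma=P$ and $\beta=tP$. Then
$\zeta=M\log W+t\log S$, where the $S_j$ are independent and $\E e^{-sS_j}=e^{-s^t}$ for $s\geq0$.
The matrix $M$ becomes singular as $t\to1$.
\item If all rows and columns of $(\sqrt{B_{ij}})$ have sum at most $1$, we take
$\beta_{ij}=\gamma_{ij}=\sqrt{B_{ij}}$. This covers $B=t\,\mathrm{Adj}$ on any graph of maximal degree
$d\geq2$, for $0\leq t\leq d^{-2}$. It also covers the shift $B_{j+1,j}=1$, for which (\ref{noise})
reduces to the classical formula for the mean of a maximum of Gumbel variables.
\end{enumerate}

\noindent{\bf Comment}: In both theorems the noise has covariance $\frac{\pi^2}6(M+M^\top)$. By
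Proposition \ref{kernel}(ii), the support of $x^*(q-r\zeta)$ equals $S$ with probability proportional
to $\det M_{SS}\exp\big(\sum_{i\in S}(x_i^{(r)}-y_i^{(r)})/r\big)$, where $y^{(r)}=Mx^{(r)}+q$.

\section{Exact results in dimension two}

Let $M_t=\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$ with $|t|<1$. For any $\theta$,
we have $\Delta=1-t^2p_1p_2$. Formulas (\ref{fields}) and (\ref{first}) give
\begin{equation}\label{two}
\Delta^5\kappa=3N\,L\Delta-\Delta\,LN,
\end{equation}
where
$$L=\partial_{u_2}-tp_2\partial_{u_1},\qquad
N=(1-t^2p_2)\bar p_2\rho_1-t(1-t^2p_1)p_1\bar p_1\rho_2 .$$

\begin{Th}\label{golden}
For $\theta^{(2)}$, the matrix $M_t$ has a noise if and only if $-1<t\leq(\sqrt5-1)/2$.
\end{Th}

\begin{proof}
By Proposition \ref{crit}, we have to decide when $\kappa\geq0$. Put
$F=1-t(1+t)p_2+t^3p_1p_2$. Since $\rho=p\bar p$, we have $N=p_1\bar p_1\bar p_2F$ and
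\begin{align*}
L\Delta&=-t^2p_1p_2(\bar p_2-t\bar p_1p_2),\\
-LN&=\rho_1\rho_2\big[(1+t-2tp_1)F+\bar p_2(t+t^2-t^3p_1)+t^4p_1\bar p_1p_2\big].
\end{align*}
Expanding (\ref{two}), we find $\Delta^5\kappa=(1+t)\rho_1\rho_2\,Q$ where, with $m=p_1p_2$,
$$Q=(1+t)(1+4t^2m+t^4m^2)-t(p_1+p_2)\big(2+t+t^2(1+2t)m\big).$$
The last bracket is positive for $|t|<1$, so $Q>0$ if $t\leq0$. Let $t>0$. On $[0,1]^2$ we have
$p_1+p_2\leq1+m$, with equality when $p_1=1$. So the minimum of $Q$ for a given $m$ is
$$1-t-t^2-t(1+t)(2-t)(1-2t)\,m-t^3(1+t-t^2)\,m^2 .$$
This is concave in $m$. It equals $1-t-t^2$ at $m=0$ and $(1-t)^4(1+t)$ at $m=1$. Hence $Q\geq0$ on
the square if and only if $1-t-t^2\geq0$.
\end{proof}

The lower end of this interval singles out $\theta^{(2)}$ among all smoothing functions.

\begin{Th}\label{rigid}
The following statements are equivalent:
\begin{enumerate}
\item $M_t$ has a noise for a sequence of values of $t$ tending to $-1$;
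\item the smoothing curve is $e^{-\gamma x}+e^{-\gamma y}=1$ for some $\gamma>0$.
\end{enumerate}
\end{Th}

\begin{proof}
Under (2), $x^{(r)}$ is the solution given by $\theta^{(2)}$ with parameter $r/\gamma$, and Theorem
\ref{golden} applies.

Assume (1). Then (\ref{logistic}) holds by Theorem \ref{tail}. For fixed $u$, we let $t\to-1$ in
(\ref{two}). With $\Delta=1-p_1p_2$ and $N=\bar p_2^2\rho_1+p_1\bar p_1^2\rho_2$, this gives
\begin{equation}\label{limit}
\Delta\,LN+3N(p_1\rho_2+p_2^2\rho_1)\leq0,
\end{equation}
where
$$LN=\big(p_2\bar p_1(1-3p_1)-2\bar p_2\big)\rho_1\rho_2+p_1\bar p_1^2\rho_2'+p_2\bar p_2^2\rho_1' .$$
Fix $u_1$ and divide (\ref{limit}) by $\rho_2$. Recall that $h=\rho/(p\bar p)$, $1/h$ and
$\rho'/\rho$ are bounded.

When $u_2\to+\infty$, we get
$\bar p_1^2\big(\rho_1+p_1\bar p_1\,\rho_2'/\rho_2\big)\leq o(1)$. Hence
$$h(u_1)\leq\liminf_{u\to+\infty}(-\rho'/\rho).$$
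When $u_2\to-\infty$, we get
$$(3p_1-2)\rho_1+p_1\bar p_1^2\,\rho_2'/\rho_2+\rho_1'\,p_2/\rho_2\leq o(1).$$
We add the same inequality at $-u_1$. The terms in $\rho_1'$ cancel, and there remains
$-\rho_1+p_1\bar p_1\,\rho_2'/\rho_2\leq o(1)$. As $\rho$ is even,
$$h(u_1)\geq\limsup_{u\to+\infty}(-\rho'/\rho).$$
So $h$ is a constant $\gamma>0$. From $p'=\gamma p\bar p$, $p(0)=1/2$ and $X(-\infty)=0$ we obtain
$X(u)=\gamma^{-1}\log(1+e^{\gamma u})$, which is (2).
\end{proof}

\begin{rem}
By Theorem \ref{golden}, the positive definiteness in Proposition \ref{fourier} is not sufficient for
a noise to exist. The same theorem shows that the constant $1/25$ of Theorem \ref{dimfree} cannot be
raised above $(\sqrt5-1)/2$. We do not know the best constant. Nor do we have, for general $n$, a
description of the matrices that have a noise for $\theta^{(2)}$ simpler than the sign condition on
$\kappa$.
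\end{rem}

\end{document}
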